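# Exact Regret of Maillard Sampling and Thompson Sampling for Exponential Family Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two randomized algorithms for $K$-armed bandits with rewards in a one-parameter exponential family: Maillard sampling with an inverse temperature function $L(k)$, and Thompson sampling with a possibly improper prior. We prove upper and lower bounds showing that the regret of both is the Lai–Robbins term plus a *trapping term*. This term measures how long a few poor rewards keep the optimal arm from being pulled.

The trapping term matters for both canonical tunings. Thompson sampling with the Jeffreys prior is not asymptotically optimal for exponential rewards, contrary to the main theorem of Korda, Kaufmann and Munos (2013). Its regret constant exceeds the Lai–Robbins constant by exactly the second largest mean. In other one-parameter exponential families on $[0,1]$, its regret is arbitrarily close to linear. Maillard sampling with $L(k)=k$ is not asymptotically optimal either, as conjectured by Qin, Jun and Zhang (2025), but it always loses less than a factor of two, and this factor is sharp. We also give necessary and sufficient conditions for asymptotic optimality on the inverse temperature, on the prior and on the family.

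## 1 Introduction

In a Multi-Armed Bandit (MAB) problem, an agent pulls an arm $I_t\in[K]$ in each round and receives a reward drawn from that arm's distribution. If arm $a$ has mean $\mu_a$ and gap $\Delta_a=\max_{a'}\mu_{a'}-\mu_a$, the regret is $\mathrm{Reg}(T)=\sum_{t\le T}\mathbb E[\Delta_{I_t}]$. We consider rewards from a One-Parameter Exponential Distribution (OPED) family
$$\mathcal F_m=\{p_\theta(x)\,m(dx):\theta\in\Theta\},\qquad p_\theta(x)=e^{\theta x-b(\theta)}.$$
An algorithm is *asymptotically optimal* for the family if, on every instance, $\mathrm{Reg}(T)/\ln T$ converges to the constant of Lai and Robbins (1985),
$$C_\star=\sum_{a:\Delta_a>0}\frac{\Delta_a}{\mathrm{KL}(\mu_a,\max_{a'}\mu_{a'})}.$$

Two randomized algorithms are determined by the family alone. One is Thompson Sampling (TS) with the Jeffreys prior, which Korda et al. (2013) state to be asymptotically optimal for OPED families. The other is Minimum Empirical Divergence (MED; Honda and Takemura, 2011). It is the case $L(k)=k$ of Maillard Sampling (MS),
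$$\mathbb P(I_t=a\mid\text{past})\propto\exp\big(-L(N_{t-1,a})\,\mathrm{KL}(\hat\mu_{t-1,a},\hat\mu_{t-1,\max})\big).\tag{1}$$

Qin et al. (2025) prove that $L(k)=k-1$ is asymptotically optimal. For $L(k)=k$, an integral in their analysis diverges when the rewards are exponential, and they conjecture that the algorithm itself fails. Deciding this requires a lower bound that detects an error in the constant in front of $\ln T$.

**Our contributions.** We prove a two-sided regret bound (Theorem 1) that covers MS and TS together. It has the following consequences.

- **Exact constants** (Corollary 2). Both canonical algorithms miss $C_\star$ for exponential and Gamma rewards, and whenever the reward density behaves like a power at a finite lower endpoint. This proves the conjecture of Qin et al. (2025), and it shows that the theorem of Korda et al. (2013) is false as stated.
- **Worst cases** (Corollaries 3 and 4). The regret of TS with the Jeffreys prior can exceed any given sublinear function, even with bounded rewards. The regret constant of MED is always below $2C_\star$.
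- **Characterizations** (Corollaries 5–7). We determine which inverse temperatures are optimal for all families, which priors are optimal for a given family, and for which families MED is optimal.

**Our techniques.** Standard analyses bound from above the rounds lost while the optimal arm is underestimated. We show that the algorithm really loses these rounds, and that their cost adds to the Lai–Robbins term. Both directions follow from two one-round inequalities shared by MS and TS. For TS, a contraction estimate then reduces optimality to a condition on a single reward.

**Table 1.** Leading term of the regret when $\mu_1>\mu_2>\mu_3\ge\cdots$. Here $v\in(0,1)$ solves $ve^{1-v}=\mu_2/\mu_1$. The optimality of $L(k)=k-1$ is due to Qin et al. (2025).

| Family | MS, $L(k)=k-1$ | MED, $L(k)=k$ | TS, Jeffreys prior |
|---|---|---|---|
| Bernoulli, Poisson, Gaussian, inverse Gaussian | $C_\star\ln T$ | $C_\star\ln T$ | $C_\star\ln T$ |
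| Exponential | $C_\star\ln T$ | $\big(C_\star+\frac{\Delta_2v}{1-v}\big)\ln T$ | $(C_\star+\mu_2)\ln T$ |
| Worst case | $C_\star\ln T$ | arbitrarily close to $2C_\star\ln T$ | arbitrarily close to linear |

## 2 Preliminaries

Let $N_{t,a}$ and $\hat\mu_{t,a}$ be the number of pulls and the empirical mean of arm $a$ after round $t$, and let $\hat\mu_{t,\max}=\max_a\hat\mu_{t,a}$. The $i$-th reward of arm $a$ is $X_{a,i}$, and $\bar X_{a,k}$ is the average of its first $k$ rewards.

We assume that some arm is suboptimal. Arm 1 denotes an optimal arm, arm 2 denotes a suboptimal arm of largest mean, and $d$ is the number of arms with mean $\mu_2$. An instance is *generic* if arm 1 is the only optimal arm and $d=1$.

### 2.1 OPED family and edge exponent

Let $\Theta$ be the interior of $\{b<\infty\}$. Let $\mathcal M=(R_{\min},R_{\max})$ be the interior of the convex hull of the support of $m$. We use the following standard assumption throughout.

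**Assumption 1.** The sets $\Theta$ and $\mathcal M$ are nonempty, and $b'$ maps $\Theta$ onto $\mathcal M$.

Write $\theta(y)=(b')^{-1}(y)$ and $\theta_a=\theta(\mu_a)$. Empirical means lie almost surely in the set $\mathcal X$ consisting of $\mathcal M$ and those endpoints that are atoms of $m$. For $x\in\mathcal X$ and $y\in\mathcal M$,
$$\mathrm{KL}(x,y)=\sup_\theta\ln\frac{p_\theta(x)}{p_{\theta(y)}(x)}<\infty .$$
For an endpoint $y$ we set $\mathrm{KL}(x,y)=\infty\cdot\mathbf 1\{x\ne y\}$, with $0\cdot\infty=0$.

Chernoff's inequality states that an average of $k$ rewards of mean $y$ is at most $x\le y$ with probability at most $e^{-k\mathrm{KL}(x,y)}$. The same holds for upper deviations.

A family has **edge exponent** $\alpha\in[0,\infty)$ if $R_{\min}=0$, $m(\{0\})=0$, and
$$m([0,\lambda x])/m([0,x])\to\lambda^\alpha\quad\text{as }x\downarrow0,\ \text{for every }\lambda>0 .$$
Any finite lower endpoint can be moved to zero by a shift. The Gamma family with shape $\alpha$ has edge exponent $\alpha$. A density with a finite positive limit at its lower endpoint, such as a truncated Gaussian, gives edge exponent one.

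## 3 Related Work

### 3.1 Maillard sampling

The rule (1) goes back to Honda and Takemura (2011) and Maillard (2011). With $L(k)=k$, it is asymptotically optimal for Gaussian rewards (Bian and Jun, 2022) and Bernoulli rewards (Qin et al., 2023). Baudry et al. (2023) give sufficient conditions for a general class of MED rules whose exponent may be attenuated. Qin et al. (2025) take the correction $k-1$ from the ExpTS algorithm of Jin et al. (2022). Our negative results for MED concern the unmodified rule on the full family.

### 3.2 Thompson sampling

Kaufmann et al. (2012) and Agrawal and Goyal (2013) prove asymptotic optimality for Bernoulli rewards. Korda et al. (2013) state it for one-dimensional exponential families under the Jeffreys prior, with the Gamma family among their examples. This statement is repeated in later work, including Baudry et al. (2023) and Qin et al. (2025).

Noninformative priors are known to fail in *two-parameter* Gaussian models (Honda and Takemura, 2014) and Pareto models (Lee et al., 2023). These are the closest precedents for our lower bounds, and the idea of trapping the optimal arm with its first rewards appears there. We show that one parameter suffices, and we determine the regret itself for general families and priors.

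### 3.3 Underestimation of the optimal arm

Upper bounds through the reciprocal of a sampling probability are due to Agrawal and Goyal (2013); see also Kveton et al. (2019). Baudry et al. (2020) note that a related sufficient condition for sub-sampling fails for exponential rewards.

Fan and Glynn (2021) show that optimized algorithms have Cauchy-like regret tails on a logarithmic scale, and Panda and Agrawal (2026) study regret tails for general reward classes. A tail of order $t^{-1+o(1)}$ does not determine whether the expected regret matches $C_\star\ln T$. Ramdas (2026) characterizes the models that admit some asymptotically optimal policy, whereas we study two given algorithms.

## 4 Algorithms

Both algorithms start by pulling each arm once. In each round $t>K$ they proceed as follows.

- **MS** draws $I_t$ according to (1). We call $L$ *admissible* if $0\le L(k)\le k$ for all $k$ and $L(k)/k\to1$.
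- **TS** draws independent parameters $\tilde\theta_{t,a}$ from the posteriors proportional to $p_\theta(\hat\mu_{t-1,a})^{N_{t-1,a}}\pi(d\theta)$, and pulls the arm with the largest one. We call $\pi$ *admissible* if it has a positive density on $\Theta$ and $\int p_\theta(x)\pi(d\theta)<\infty$ for all $x\in\mathcal X$.

An admissible prior may have infinite mass. All its posteriors are proper, because $\sup_\theta p_\theta(x)<\infty$ on $\mathcal X$.

The Jeffreys prior is $\pi(d\theta)=\sqrt{b''(\theta)}\,d\theta$, and we consider it only when it is admissible. This holds for Gamma rewards and for the named families in Table 1. It also holds for every family with bounded support and no endpoint atoms, since $b''$ is then bounded and $p_\theta(x)$ decays exponentially in $|\theta|$.

**The trapping term.** For an arm with $k$ rewards of average $x$, define its *waiting odds* against a level $y\in\mathcal M$ by
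$$w_k(x;y)=e^{L(k)\mathrm{KL}(x,y)}\mathbf 1\{x\le y\}\quad\text{(MS)},\qquad 
w_k(x;y)=\frac{\int_{\theta\le\theta(y)}p_\theta(x)^k\,\pi(d\theta)}{\int_{\theta>\theta(y)}p_\theta(x)^k\,\pi(d\theta)}\quad\text{(TS)}.$$
These odds are finite, nonincreasing in $x$ and nondecreasing in $y$. Put $W_{a,k}(y)=w_k(\bar X_{a,k};y)$.

Given the rewards, let $G_1(y),G_2(y),\ldots$ be independent geometric variables on $\{0,1,\ldots\}$ with means $W_{1,k}(y)$. For $y<\mu_1$, define
$$\Psi_y(T)=\mathbb E\Big[T\wedge\sum_{k\ge1}G_k(y)\Big],\qquad \Phi_y(T)=\mathbb E\big[T\wedge W_{1,1}(y)\big].$$
The sum counts the rounds that arm 1 would lose to a single competitor of known mean $y$. Both functions depend on the instance only through $\mu_1$.

## 5 Performance Guarantees

All limits are taken as $T\to\infty$ with the instance fixed.

**Theorem 1.** *Run MS with an admissible $L$, or TS with an admissible prior.*

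*(a) For every $y\in(\mu_2,\mu_1)$,*
$$(1-o(1))\,C_\star\ln T\le\mathrm{Reg}(T)\le(1+o(1))\big(C_\star\ln T+d\,\Delta_2\Psi_y(T)\big).$$

*(b) If the optimal arm is unique, then for every $y\in(R_{\min},\mu_2)$,*
$$\mathrm{Reg}(T)\ge(1-o(1))\big(C_\star\ln T+\Delta_2\Psi_y(T)\big).$$

*(c) If the instance is generic and $R_{\min}>-\infty$, then*
$$\mathrm{Reg}(T)=(1+o(1))\big(C_\star\ln T+\Delta_2\Psi_{\mu_2}(T)\big).$$

The theorem places no restriction on the growth of $\Psi$. We first evaluate it for the canonical tunings.

**Corollary 2 (Exact Constants).** *Consider a generic instance of a family with edge exponent $\alpha$, and let $q=e^{b(\theta_2)-b(\theta_1)}<1$. Then*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}=C_\star+\Delta_2\sum_{k\ge1}c_k\in(C_\star,\infty),$$
*where, with $0^0=1$,*
$$c_k=\frac{(k\alpha/e)^{k\alpha}}{\Gamma(k\alpha+1)}\,q^k\qquad\text{for MED},$$
$$c_k=\Big(k\sqrt\alpha\int_{\theta>\theta_2}e^{k(b(\theta_1)-b(\theta))}\sqrt{b''(\theta)}\,d\theta\Big)^{-1}\qquad\text{for TS with the Jeffreys prior, if }\alpha>0.$$
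*For Gamma rewards, $q=(\mu_2/\mu_1)^\alpha$ and the second formula equals $q^k$. In particular, TS with the Jeffreys prior on exponential rewards satisfies*
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}=C_\star+\mu_2 .$$

For two exponential arms with means 3 and 1, we have $C_\star\approx4.63$. The limit is about $4.96$ for MED and $5.63$ for TS. In other families the two algorithms differ much more.

**Corollary 3 (Nearly Linear Regret).** *For every positive function $g(T)=o(T)$, there is an OPED family of densities on $[0,1]$ for which TS with the Jeffreys prior has $\mathrm{Reg}(T)/g(T)\to\infty$ on every instance with a unique optimal arm. For the explicit base measure $m([0,x])=(1+\ln(1/x))^{-\beta}$, $\beta>0$, the regret on every such instance is $\Omega(T^{1/(1+2\beta)})$.*

**Corollary 4 (Factor of Two).** *For every family and instance, MED satisfies*
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}(T)}{\ln T}\le C_\star+\frac{d\,\Delta_2}{e^{\mathrm{KL}(\mu_2,\mu_1)}-1}<2C_\star .$$
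*The factor 2 cannot be reduced, even for two arms with rewards in $[0,1]$.*

The next three results say exactly when the trapping term is negligible.

**Corollary 5 (Optimal Inverse Temperatures).** *For any nondecreasing $L\ge0$, the following are equivalent:*

1. *MS is asymptotically optimal for every family.*
2. *MS is asymptotically optimal for exponential rewards.*
3. *$L(k)<k$ for every $k$, and $L(k)/k\to1$.*

**Corollary 6 (Optimal Priors).** *Let $\pi$ be admissible, and fix $\theta_0\in\Theta$.*

*(a) TS is asymptotically optimal if and only if $\Phi_y(T)=o(\ln T)$ for all $y<\mu_1$ in $\mathcal M$. It suffices that $\pi(\{\theta\le\theta_0\})<\infty$.*

*(b) For a family with edge exponent $\alpha>0$, TS is asymptotically optimal if and only if $\pi([-s,\theta_0])=o(\ln s)$ as $s\to\infty$.*

In the setting of (b), the Jeffreys prior has mass asymptotic to $\sqrt\alpha\ln s$. Thus both canonical tunings lie just outside the optimal region.

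For the last result, let
$$\lambda_y(u)=\frac12\int_{\{\theta\le\theta(y):\ \mathrm{KL}(b'(\theta),y)\le u\}}\mathbb E_\theta|X-b'(\theta)|\,d\theta .$$
This is the total variation length of the lower half of a KL ball of radius $u$.

**Corollary 7 (Optimal Families).** *(a) MED is asymptotically optimal if and only if $R_{\min}=-\infty$, or $R_{\min}$ is an atom, or $\lambda_y(u)=o(u)$ as $u\to\infty$ for every $y$.*

*(b) MED and TS with the Jeffreys prior are both asymptotically optimal if $R_{\min}$ is an atom, or if $b''(-s)\asymp s^{-\gamma}$ as $s\to\infty$ for some $\gamma<2$.*

Part (b) gives the first row of Table 1. Bernoulli and Poisson rewards have an atom at zero, Gaussian rewards have $\gamma=0$, and inverse Gaussian rewards have $\gamma=3/2$. Gamma rewards have $\gamma=2$.

## 6 Proof Sketch

**A direct check of the counterexample.** The failure of TS can be verified without Theorem 1. Take two exponential arms and the Jeffreys prior. After $n$ rewards with sum $S$, the sampled rate of an arm is $\Gamma_n/S$, where $\Gamma_n$ is a Gamma variable with shape $n$ and unit scale. The arm with the smaller sampled rate is pulled.

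Suppose arm 1 has a single reward $x$, and arm 2 has $n$ rewards with sum $S_n$. Then arm 2 is pulled with probability $(1+x/S_n)^{-n}\ge e^{-xn/S_n}$. Multiplying over $n$ and integrating over $x$ gives
$$\mathbb P(N_{t+2,1}=1)\ge\mathbb E\bigg[\frac1{1+\mu_1\sum_{n\le t}n/S_n}\bigg]\ge(1-o(1))\frac{\mu_2}{\mu_1t},\tag{2}$$
by the strong law and Fatou's lemma.

Now write $\mathbb E[N_{T,2}]=\sum_t\mathbb P(N_{T,2}\ge t)$. If TS were asymptotically optimal, the Lai–Robbins lower bound, which holds in probability, would apply. The terms $t\le\ln^2T$ would then contribute at least $(1-o(1))\ln T/\mathrm{KL}(\mu_2,\mu_1)$. By (2), the other terms add at least $(\mu_2/\mu_1-o(1))\ln T$, a contradiction.

Inequality (2) also shows that $\sum_t\mathbb P(N_{t,1}\le t^\kappa)=\infty$ for every $\kappa>0$. The proof scheme of Kaufmann et al. (2012) needs this sum to be finite.

**The general argument.** Define the *level* of round $t$ as
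$$Z_t=\hat\mu_{t-1,\max}\quad\text{(MS)},\qquad Z_t=\max_ab'(\tilde\theta_{t,a})\quad\text{(TS)}.$$
For the upper bound, we split the pulls of a suboptimal arm into three cases.

- Levels near or above $\mu_1$ give the Lai–Robbins term.
- Intermediate levels require both a small sample for this arm and an underestimate of arm 1. They give $o(\ln T)$ pulls.
- Levels near or below the arm's own mean give at most $\Psi$. For an arm worse than arm 2, this case requires two arms to be trapped, and it is negligible.

For the lower bound, long traps arise from early rewards close to $R_{\min}$. After such rewards, arm 1 is left alone until arm 2 is well estimated. It then waits at least $G_k(y)$ rounds at each count $k$. These events are rare, so their cost adds to the Lai–Robbins cost paid on typical runs.

## 7 Conclusions

The regret of MS and TS in an OPED family is governed by the Lai–Robbins constant and by a one-armed waiting time, whose size depends on the lower edge of the family. Lowering the inverse temperature below $k$ is necessary for optimality in all families, and an arbitrarily small correction suffices. The Jeffreys prior also needs a correction, and the loss without one can be nearly linear.

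Our results are asymptotic. We have not determined the exact constant when several arms tie for second best. For TS with rewards unbounded below, Theorem 1 brackets the regret using levels on either side of $\mu_2$, which is enough to characterize optimality.

## Appendix A. Proof of Main Theorem (Theorem 1)

We derive the theorem from five propositions, which are proved in Appendix C using the lemmas of Appendix D. The algorithm is admissible unless stated otherwise, and all thresholds lie in $\mathcal M$. Constants $c,C>0$ may depend on the family, the algorithm, the instance and fixed thresholds.

**Proposition 8.** *For a suboptimal arm $a$ and $y\in(\mu_2,\mu_1)$,*
$$\mathbb E[N_{T,a}]\le\frac{\ln T}{\mathrm{KL}(\mu_a,\mu_1)}+\mathbf 1\{\mu_a=\mu_2\}\Psi_y(T)+o\big(\ln T+\Psi_y(T)\big).$$

**Proposition 9.** *For a suboptimal arm $a$ and $D>\mathrm{KL}(\mu_a,\mu_1)$, we have $\mathbb P(N_{T,a}\le\ln T/D)\to0$.*

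Call $j\ge1$ a *trapping index* if $R_{\min}$ is not an atom and $w_j(x;y_0)\to\infty$ as $x\downarrow R_{\min}$, for every $y_0$.

**Proposition 10.** *Let $j$ be a trapping index, $y<\mu_2$ and $\varepsilon\in(0,1)$. There is $\eta\in\mathcal M$ such that, for all $j\le n<T$ and $\ell\ge0$,*
$$\mathbb E(T-N_{T,1}-\ell)_+\ge(1-\varepsilon)\,\mathbb E\Big[(T-n)\wedge\sum_{k=j}^nG_k(y);\ \bar X_{1,j}\le\eta\Big]-\Psi_y(\ell)-\varepsilon .$$
*When $K=2$, this holds for MS with any $L\ge0$.*

**Proposition 11.** *Let $y<y'<\mu_1$. Either $\Psi_y(T)=o(\ln T)$, or there is a trapping index $j$ such that, for every $\eta\in\mathcal M$,*
$$\Psi_y(T)\le\mathbb E\Big[T\wedge\sum_{j\le k\le\sqrt T}G_k(y');\ \bar X_{1,j}\le\eta\Big]+o(\ln T).$$

**Proposition 12.** *If $R_{\min}>-\infty$ and $\varepsilon>0$, there are $y<\mu_2<y'<\mu_1$ such that*
$$\Psi_{y'}(T)\le(1+\varepsilon)\Psi_y(T)+\varepsilon\ln T+O(1).$$

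**Proof of Theorem 1.** Part (a) follows by summing Propositions 8 and 9 over the arms.

For (b), take $D_a>\mathrm{KL}(\mu_a,\mu_1)$, and put $n_a=\ln T/D_a$ and $\ell=\sum_{a\ne1}n_a$. Since every arm other than arm 1 has gap at least $\Delta_2$,
$$\mathrm{Reg}(T)\ge\sum_{a\ne1}\Delta_a\,\mathbb E[N_{T,a}\wedge n_a]+\Delta_2\,\mathbb E(T-N_{T,1}-\ell)_+ .$$
By Proposition 9, the sum is $(1-o(1))\sum_a\Delta_an_a$. This suffices if $\Psi_y(T)=o(\ln T)$.

Otherwise, choose $y'\in(y,\mu_2)$ and take $j$ from Proposition 11. Apply Proposition 10 at $y'$ with $n=\lfloor\sqrt T\rfloor$. We have $(T-n)\wedge x\ge(1-n/T)(T\wedge x)$ for $x\ge0$, and $\Psi_{y'}(\ell)=o(\ln T)$ by Lemma 15(b). Therefore
$$\mathbb E(T-N_{T,1}-\ell)_+\ge(1-\varepsilon-o(1))\Psi_y(T)-o(\ln T).$$
Let $\varepsilon\downarrow0$ and $D_a\downarrow\mathrm{KL}(\mu_a,\mu_1)$.

Part (c) follows from (a), (b) and Proposition 12, because $\Psi_y\le\Psi_{\mu_2}\le\Psi_{y'}$. ∎

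## Appendix B. Proofs of Corollaries

We repeatedly use the following consequence of Lemma 18(a):
$$\tfrac12\Phi_y(T)\le\Psi_y(T)\le\sum_{k\ge1}\mathbb E[T\wedge W_{1,k}(y)].\tag{3}$$

### B.1 Proof of the exact constants (Corollary 2)

Lemma 19 gives $\mathbb E[T\wedge W_{1,k}(\mu_2)]\sim c_k\ln T$ for each $k$. These expectations are at most $Cr^k(k+\ln T)$ for some $r<1$. For MED this is Lemma 16. For TS it follows from Lemma 17(c), since $\Phi_{y'}(T)=O(\ln T)$ by Lemma 19. Dominated convergence in (3) gives
$$\limsup_{T\to\infty}\Psi_{\mu_2}(T)/\ln T\le\sum_kc_k<\infty.$$

Conversely, for fixed $n$,
$$T\wedge\sum_{k\le n}G_k\ge\sum_{k\le n}\big(G_k\wedge\lfloor T/n\rfloor\big).$$
By Lemma 18(a), the lower limit is at least $(1+\varepsilon)^{-1}\sum_{k\le n}c_k$. Let $n\to\infty$ and $\varepsilon\downarrow0$, and apply Theorem 1(c).

For Gamma rewards, $b(-s)=-\alpha\ln s$, the mean is $\alpha/s$, and $\sqrt{b''(-s)}=\sqrt\alpha/s$. The integral for TS then gives $c_k=q^k$. For $\alpha=1$, we get $\Delta_2q/(1-q)=\mu_2$. The MED entry of Table 1 follows from the Lagrange inversion identity $\sum_{k\ge1}k^k(ve^{-v})^k/k!=v/(1-v)$. ∎

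### B.2 Proof of nearly linear regret (Corollary 3)

Let $m$ be the law of $e^{-U}$, where $U$ has a positive nonincreasing density $h$ on $(0,\infty)$. For $s\ge1$, put $\mathcal L(s)=e^{b(-s)}\le1$.

Under the parameter $-s$, each of the intervals $[e^{-1}/s,1/s]$ and $[e^{-3}/s,e^{-2}/s]$ has probability at least $h(\ln s+3)/(e\mathcal L(s))$. One of them lies at distance at least $1/(10s)$ from the mean. Hence
$$b''(-s)\ge\frac{c\,h(\ln s+3)}{s^2\mathcal L(s)}.$$

Fix $y<\mu_2$. The denominator of $w_1(x;y)$ is bounded for $x\le y$, by Lemma 17(a). Integrating $p_{-s}(x)\sqrt{b''(-s)}$ over $1\le s\le1/x$ gives, for large $u$,
$$1+w_1(e^{-u};y)\ge c\int_0^u\mathcal L(e^v)^{-3/2}\sqrt{h(v+3)}\,dv.\tag{4}$$
The density $p_{\theta_1}$ is bounded below on $[0,1]$. Thus Theorem 1(b) and (3) give, for large $T$,
$$\mathrm{Reg}(T)\ge cT\,m\{x:w_1(x;y)\ge T\}.\tag{5}$$

For the explicit family, $h(v)=\beta(1+v)^{-1-\beta}$ and
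$$\mathcal L(e^v)\le\exp(-e^{v/2})+\mathbb P(U>v/2)\le C(1+v)^{-\beta}.$$
The right side of (4) is then at least $cu^{\beta+1/2}$. So (5) is at least $cT^{1-\beta/(\beta+1/2)}=cT^{1/(1+2\beta)}$.

For general $g$, choose a positive finite random variable $V$ with $\mathbb P(V\ge2T^5)\ge\sqrt{g(T)/T}$ for large $T$. This is possible because $g(T)/T\to0$. The product of $V$ and an independent uniform variable on $[0,1]$ has a nonincreasing density. Let $h$ be the average of this density and $\frac12(1+v)^{-3/2}$.

Since $\mathcal L\le1$, the right side of (4) is at least $cu^{1/4}$. Hence $w_1(e^{-u};y)\ge T$ whenever $u\ge T^5$ and $T$ is large. Now (5) gives $\mathrm{Reg}(T)\ge c\sqrt{Tg(T)}$. ∎

### B.3 Proof of the factor of two (Corollary 4)

By (3) and Lemma 16, $\Psi_y(T)\le(1+\ln T)/(e^{\mathrm{KL}(y,\mu_1)}-1)$. Apply Theorem 1(a) and let $y\downarrow\mu_2$. The strict inequality follows from $e^x-1>x$ for $x>0$.

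For sharpness, take the explicit family of Corollary 3, which has edge exponent zero. Let $\theta_2=-s$, and define $\theta_1$ by $b(\theta_1)-b(\theta_2)=\varepsilon$. As $s\to\infty$, both parameters tend to $-\infty$. By (9) below, $0\le\mu_2(\theta_1-\theta_2)\le s\mu_2\to0$. Therefore
$$\mathrm{KL}(\mu_2,\mu_1)=\varepsilon-\mu_2(\theta_1-\theta_2)\to\varepsilon .$$
By Corollary 2, the ratio of the regret constant to $C_\star$ tends to $1+\varepsilon/(e^\varepsilon-1)$. Let $\varepsilon\downarrow0$. ∎

### B.4 Proof of the characterization of inverse temperatures (Corollary 5)

Under condition 3, Lemma 16 and dominated convergence in (3) give $\Psi_y(T)=o(\ln T)$. So condition 1 holds, and it implies condition 2.

Assume condition 2, and take two exponential arms. Suppose $L(j)>j$ for some $j$. Then $j$ is a trapping index. The MED case of Lemma 19 gives $\mathbb P(W_{1,j}(y)\ge T)\asymp T^{-j/L(j)}$, and this event implies $\bar X_{1,j}\le\eta$ for large $T$. Proposition 10 with $n=j$ and $\ell=0$, together with Lemma 18(a), gives regret $\Omega(T^{1-j/L(j)})$. Hence $L(k)\le k$ for all $k$.

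Next suppose that $L(n)\le\kappa n$ for infinitely many $n$, where $0<\kappa<1$. Choose $y>\mu_1$ and $D$ with
$$\mathrm{KL}(\mu_2,y)<D<\mathrm{KL}(\mu_2,\mu_1)/\kappa.$$
Given the rewards, all empirical means lie in a compact subset of $(0,\infty)$. An arm whose count stays fixed therefore has a sampling probability bounded below. So both counts tend to infinity, and $Z_t>y$ occurs only finitely often.

Since $L$ is nondecreasing, $\sum_{k\le n}W_{2,k}(y)\le O(1)+ne^{L(n)D}$ almost surely. Along the given values of $n$, this is $o(T_n)$ for $T_n=\lceil n^2e^{\kappa nD}\rceil$. By Lemma 14(a), arm 1 is pulled $o(T_n)$ times, in probability, while arm 2 has count at most $n$. Thus $\mathbb P(N_{T_n,2}\le n)\to0$, and
$$\limsup_{T\to\infty}\frac{\mathbb E[N_{T,2}]}{\ln T}\ge\frac1{\kappa D}>\frac1{\mathrm{KL}(\mu_2,\mu_1)}.$$
This contradiction shows that $L$ is admissible.

Finally, suppose $L(j)=j$ for some $j$. Lemmas 18(a) and 19 give $\Psi_y(T)\ge c\ln T$ for $y<\mu_2$. By Theorem 1(b), this contradicts condition 2. ∎

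### B.5 Proof of the characterization of priors (Corollary 6)

**(a)** Suppose $\Phi_{y'}(T)=o(\ln T)$. Lemma 17(c) and dominated convergence in (3) give $\Psi_y(T)=o(\ln T)$ for $y<y'$. Theorem 1(a) then gives optimality. For the converse, apply Theorem 1(b) and (3) to two arms with $y<\mu_2<\mu_1$.

For $x\le y$, the denominator of $w_1(x;y)$ is at least $\pi([\theta(y),\theta_1])\,p_{\theta_1}(x)$. For $x>y$, we have $w_1(x;y)\le w_1(y;y)$. Hence, for any $z\in[-\infty,y]$,
$$\Phi_y(T)\le C+T\,\mathbb P_{\theta_1}(X\le z)+C\int_{\theta\le\theta(y)}\mathbb P_\theta(X>z)\,\pi(d\theta).\tag{6}$$
Taking $z=-\infty$ proves the sufficient condition.

**(b)** An admissible prior is finite on compact sets, so we may work with $\Pi(s)=\pi([-s,\theta(y)])$.

Suppose $\Pi(s)=o(\ln s)$, and take $z=T^{-2/\alpha}$ in (6). Regular variation gives $\mathbb P_{\theta_1}(X\le z)=T^{-2+o(1)}$. By (9) and Markov's inequality, $\mathbb P_{-s}(X>z)\le C/(sz)$ for large $s$. The integral in (6) is therefore at most
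$$\Pi(1/z)+C\sum_{i\ge0}2^{-i}\,\Pi(2^{i+1}/z)=o(\ln T).$$

Conversely, let $\pi'\le\pi$ be a measure on $[-s,\theta(y)]$ with mass $\Pi(s)\wedge s$, and put $f(x)=\int p_\theta(x)\pi'(d\theta)$. On $(0,y]$ we have $f\le Cse^{-b(-s)}\le s^{\alpha+2}$ for large $s$. On the same interval, $p_{\theta_1}\ge c$, and $w_1(\cdot\,;y)\ge cf$ by Lemma 17(a). Thus
$$\Phi_y(s^{\alpha+2})\ge c\int_{(0,y]}f\,dm\ge c\,\mathbb P_{\theta(y)}(X\le y)\,\big(\Pi(s)\wedge s\big).$$
By part (a), optimality forces $\Pi(s)=o(\ln s)$. ∎

### B.6 Proof of the characterization of families (Corollary 7)

**(a)** The first two cases follow from Lemma 16, (3) and Theorem 1(a). Assume now that $R_{\min}$ is finite and is not an atom. By Lemma 16, there is $z<y$ with $\mathrm{KL}(z,y)=\ln T$. Put
$$S_k(x)=\sup_{\theta(z)\le\theta\le\theta(y)}\big(p_\theta(x)/p_{\theta(y)}(x)\big)^k .$$
Since $\theta\mapsto p_\theta(x)$ is unimodal,
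$$S_k(x)=1+\int_{\theta(z)}^{\theta(y)}k\,(b'(\theta)-x)_+\big(p_\theta(x)/p_{\theta(y)}(x)\big)^k\,d\theta .$$
Therefore $\mathbb E_{\theta(y)}S_k(\bar X_k)\le1+k\lambda_y(\ln T)$, with equality for $k=1$. This expectation is the integral of Shtarkov (1987).

On $[z,y]$ we have $S_k=w_k(\cdot\,;y)$. Chernoff's inequality gives $T\,\mathbb P_{\theta(y)}(\bar X_k<z)\le1$. For $k=1$, we have $S_1\le T$ on $[z,y]$, and the regions $x<z$ and $x>y$ each contribute at most one to $\mathbb E_{\theta(y)}S_1$. Consequently,
$$\mathbb E_{\theta(y)}[T\wedge w_k(\bar X_k;y)]\le2+k\lambda_y(\ln T),\qquad\mathbb E_{\theta(y)}[T\wedge w_1(X;y)]\ge\lambda_y(\ln T)-1.$$

On $[R_{\min},y]$, the ratio $p_{\theta_1}/p_{\theta(y)}$ lies between a positive constant and $e^{-\mathrm{KL}(y,\mu_1)}<1$. Changing measure in (3) gives
$$c\big(\lambda_y(\ln T)-1\big)\le\Psi_y(T)\le C\big(1+\lambda_y(\ln T)\big).$$
Parts (a) and (b) of Theorem 1 give the equivalence.

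**(b)** If $R_{\min}$ is an atom, then $w_1(\cdot\,;y)$ is bounded, so Corollary 6(a) applies to TS.

Suppose instead that $b''(-s)\asymp s^{-\gamma}$. Then $\mathrm{KL}(b'(-s),y)\asymp s^{2-\gamma}$, and the Jeffreys mass of $[-s,\theta(y)]$ has order $s^{1-\gamma/2}$. Since $\mathbb E_\theta|X-b'(\theta)|\le\sqrt{b''(\theta)}$, we get $\lambda_y(u)=O(\sqrt u)$. This settles MED.

For TS, take $z=b'(-s_0)$ with $\mathrm{KL}(z,y)=\ln T$ in (6). The middle term is at most one. For $s\ge2s_0$ and large $T$, Chernoff's inequality gives
$$\mathbb P_{-s}(X>z)\le\exp\Big(-\int_{s_0}^s(s-t)\,b''(-t)\,dt\Big)\le e^{-cs/s_0}.$$
So the integral in (6) is $O(s_0^{1-\gamma/2})=O(\sqrt{\ln T})$. ∎

## Appendix C. Proof of Propositions

We draw all reward sequences in advance. Arm $a$ is *at count $k$* in round $t>K$ if $N_{t-1,a}=k$. For $a'\ne a$, let
$$B_{a'}(y\mid a,k)=\#\{t>K:\ I_t=a',\ Z_t\le y,\ N_{t-1,a}=k\}.$$

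### C.1 Proof of Proposition 8

Set $y_a=y$ if $\mu_a=\mu_2$, and otherwise choose $y_a\in(\mu_a,\mu_2)$. Choose $y'\in(y,\mu_1)$, $0<D'<\mathrm{KL}(\mu_a,y')$ and $0<D<\mathrm{KL}(\mu_a,y_a)$. We split the pulls of $a$ by level.

*Case $Z_t>y'$.* By Lemma 15(c), the expected number of these pulls is at most $\ln T/D'+O(1)$.

*Case $y_a<Z_t\le y'$.* By Lemma 15(c), only $O(1)$ of these pulls, in expectation, occur at counts of at least $\ln T/D$. The others number at most
$$(\ln T/D)\wedge\sum_kB_a(y'\mid1,k).$$
By Lemmas 14(a) and 15(b), this has expectation at most $\Psi_{y'}(\ln T/D)=o(\ln T)$.

*Case $Z_t\le y_a$.* Given the rewards, Lemma 14(a) bounds the expected number by the conditional mean of $T\wedge\sum_kG_k(y)$. That bound depends only on the rewards of arm 1, and its expectation is $\Psi_y(T)$.

If $\mu_a<\mu_2$, the same lemma also gives the bound $A=\sum_kW_{2,k}(y_a)$. This variable is finite by Lemma 15(b) and is independent of the rewards of arm 1. So, for every $M$, the expected number is at most $M+\mathbb P(A>M)\Psi_y(T)$. It is therefore $o(\ln T+\Psi_y(T))$.

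Add the three cases, and let $y'\uparrow\mu_1$ and $D'\uparrow\mathrm{KL}(\mu_a,\mu_1)$. ∎

### C.2 Proof of Proposition 9

Choose $x<\mu_a$ and $y>\mu_1$ with $\mathrm{KL}(x,y)<D$, and let $n=\lfloor\ln T/D\rfloor$. If $N_{T,a}\le n$, then
$$T\le K+n+\#\{K<t\le T:Z_t>y\}+\sum_{a'\ne a}\sum_{k\le n}B_{a'}(y\mid a,k).$$
The third term has expectation $O(\ln T)$, by Lemma 15(c).

The strong law and Lemma 15(a) give $\sum_{k\le n}W_{a,k}(y)=o(T)$ almost surely. By Lemma 14(a) and the conditional Markov inequality, the last term is $o(T)$ in probability. So the displayed inequality has vanishing probability. ∎

### C.3 Proof of Proposition 10

We condition on the rewards of arm 1 and assume $\bar X_{1,j}\le\eta$. Let $F$ be the event that arm 1 is ever pulled at a count of at least $j$ in a round with $Z_t\le y$.

**Step 1: $F$ is unlikely.** We choose $n_1$, $y_0$, $t_0$ and $\eta$, in this order, so that each of the following events has conditional probability at most $\varepsilon^2/8$. The choices do not depend on the rewards of arm 1.

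1. *Arm 1 is pulled with $Z_t\le y$ while $N_{t-1,2}\ge n_1$.* By Lemma 14(a), the probability is at most $\mathbb E[1\wedge\sum_{k\ge n_1}W_{2,k}(y)]$. By Lemma 15(b), this is small for large $n_1$.

2. *Arm 1 is pulled with $Z_t\le y_0$ while $N_{t-1,2}<n_1$.* The probability is at most $\mathbb E[1\wedge\sum_{k<n_1}W_{2,k}(y_0)]$. Each summand tends to zero as $y_0\downarrow R_{\min}$, because $R_{\min}$ is not an atom.

3. *$N_{t_0,1}\le j$ and $N_{t_0,2}<n_1$.* The other arms then receive at least $t_0-j-n_1$ pulls. Fix $y_+>\mu_1$. Their pulls at levels above $y_+$ have conditional expectation $O(\ln t_0)$, by Lemma 15(c). Given all rewards, their pulls at levels at most $y_+$, made while arm 2 has count below $n_1$, have expectation at most $K\sum_{k<n_1}W_{2,k}(y_+)$. So the probability is small for large $t_0$.

4. *Arm 1 is pulled at count $j$ with $Z_t>y_0$ in a round $t\le t_0$.* By (7), the probability is at most $t_0/(1+w_j(\eta;y_0))$. This is small for $\eta$ near $R_{\min}$.

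Suppose arm 1 is pulled at count $j$ in a round $t$ with $N_{t-1,2}<n_1$. If $t\le t_0$, then event 2 or event 4 occurs. If $t>t_0$, then event 3 occurs. So outside events 2–4, every pull of arm 1 at a count of at least $j$ has $N_{t-1,2}\ge n_1$, and $F$ implies event 1. Thus $F$ has conditional probability at most $\varepsilon^2/2$.

When $K=2$, event 3 is empty for large $t_0$. For MS, $W_{2,k}(y)=0$ for all large $k$, whatever $L$ is. So admissibility of $L$ is not needed in that case.

**Step 2: counting the lost rounds.** Construct the $G_k(y)$ as in Lemma 14(b), and put
$$\sigma=(T-n)\wedge\sum_{k=j}^nG_k(y).$$
On $F^c$ we have $T-N_{T,1}\ge\sigma$. This is immediate if $N_{T,1}\le n$. Otherwise arm 1 has left each count $k\in[j,n]$ at a level above $y$, after waiting at least $G_k(y)$ rounds. Hence
$$(T-N_{T,1}-\ell)_+\ge\sigma-\sigma\mathbf 1_F-\sigma\wedge\ell .$$

Let $\psi$ be the conditional mean of $\sigma$. By Cauchy–Schwarz and Lemma 18(c), the conditional mean of $\sigma\mathbf 1_F$ is at most $\varepsilon(1+\psi)$. Integrate over $\{\bar X_{1,j}\le\eta\}$ and use $\mathbb E[\sigma\wedge\ell]\le\Psi_y(\ell)$. ∎

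### C.4 Proof of Proposition 11

By Lemma 18(b), we may assume $G_k(y)\le G_k(y')$.

**MS.** If $R_{\min}$ is infinite or is an atom, Lemma 16 and (3) give $\Psi_y(T)=o(\ln T)$. Otherwise, the first $j$ with $L(j)>0$ is a trapping index.

The indices $k<j$ contribute $O(1)$ to $\Psi_y(T)$. The indices $k>\sqrt T$ contribute $o(\ln T)$, by Lemma 16. For fixed $k\ge j$, the event $\bar X_{1,j}>\eta$ keeps $\bar X_{1,k}$ away from $R_{\min}$, so $W_{1,k}(y)$ is bounded on it. Dominated convergence gives
$$\sum_{k\ge j}\mathbb E[T\wedge W_{1,k}(y);\ \bar X_{1,j}>\eta]=o(\ln T).$$

**TS.** If $w_1(\cdot\,;y')$ is bounded, Lemma 17(c) gives $\Psi_y(T)=O(1)$. Otherwise $j=1$ is a trapping index, by Lemma 17(b). The event $X_{1,1}>\eta$ contributes $O(1)$ to $\Psi_y(T)$, by Lemma 17(c).

It remains to discard the indices $k>\sqrt T$. If $W_{1,1}(y')\le T^2$, their total conditional mean given $X_{1,1}$ is $O(T^2r^{\sqrt T})$. If $W_{1,1}(y')>T^2$, then $G_1(y')\ge T$ except with conditional probability $1/T$. The loss is $O(1)$ in both cases. ∎

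### C.5 Proof of Proposition 12

Fix $y_-<\mu_2<y_+<\mu_1$, and restrict $y$ and $y'$ to $[y_-,y_+]$. Let $\Psi^n$ denote $\Psi$ with the sum restricted to $k\le n$.

**Large indices.** For MS, Lemma 16 gives $\Psi_{y'}(T)-\Psi^n_{y'}(T)\le Cr^n(1+\ln T)$ with $r<1$. For TS, this difference is at most
$$\mathbb E\Big[\mathbf 1\{G_1(y_-)<T\}\sum_{k>n}G_k(y_+)\Big].$$
Given $X_{1,1}$, the two factors are independent. The first has mean at most $1\wedge\big(T/(1+W_{1,1}(y_-))\big)$. By parts (c) and (a) of Lemma 17, the second has mean at most $Cr^n(1+W_{1,1}(y_-))$. By (3), the difference is at most $Cr^n(1+2\Psi_y(T))$.

In both cases, fix $n$ with $Cr^n\le\varepsilon/4$.

**Small indices.** For $y$ and $y'$ close enough to $\mu_2$,
$$1+w_k(x;y')\le(1+\varepsilon/2)\big(1+w_k(x;y)\big)\qquad\text{for all }x\in\mathcal X,\ k\le n.$$
For TS this follows from Lemma 17(a). For MS it follows from
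$$\mathrm{KL}(x,y')-\mathrm{KL}(x,y)\mathbf 1\{x\le y\}\le(y'-R_{\min})\big(\theta(y')-\theta(y)\big)\qquad(x\le y').$$
Lemma 18(b) now gives $G_k(y')\le(1+\varepsilon/2)(G_k(y)+1+E_k)$, where $E_k$ is standard exponential. Hence $\Psi^n_{y'}(T)\le(1+\varepsilon/2)(\Psi_y(T)+2n)$. ∎

## Appendix D. Supporting Lemmas

### D.1 Probability transferring

Let $\mathcal H_t$ be generated by all reward sequences and by the algorithm's random draws up to round $t$. Lemmas 13 and 14 hold for MS with any $L\ge0$. Inequality (8) is the transfer argument of Agrawal and Goyal (2013) for TS, and the one used by Qin et al. (2025) for MS.

**Lemma 13.** *For $t>K$, $a'\ne a$ and $k=N_{t-1,a}$,*
$$\mathbb P(I_t=a,\ Z_t>y\mid\mathcal H_{t-1})\le\frac1{1+W_{a,k}(y)},\tag{7}$$
$$\mathbb P(I_t=a',\ Z_t\le y\mid\mathcal H_{t-1})\le W_{a,k}(y)\,\mathbb P(I_t=a\mid\mathcal H_{t-1}).\tag{8}$$

*Proof.* Write $W=W_{a,k}(y)$. For TS, the sampled mean of arm $a$ exceeds $y$ with probability $p=1/(1+W)$, which gives (7). Let $p'$ be the probability that all other sampled means are at most $y$. The left side of (8) is at most $(1-p)p'$, while arm $a$ is pulled with probability at least $pp'$.

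For MS, (7) is trivial unless $\hat\mu_{t-1,a}\le y<Z_t$. In that case arm $a$ has weight at most $1/W$ in (1), and another arm has weight one. Inequality (8) is trivial unless $Z_t\le y$. In that case arm $a$ has weight at least $1/W$, and arm $a'$ has weight at most one. ∎

**Lemma 14.** *Condition on all rewards.*

*(a) For any set $S$ of counts, $\sum_{k\in S}B_{a'}(y\mid a,k)$ is stochastically dominated by a sum of independent geometric variables with means $W_{a,k}(y)$, $k\in S$.*

*(b) The variables $G_k(y)$ can be constructed so that, if arm 1 is pulled at count $k$ at a level above $y$, it has first spent at least $G_k(y)$ rounds at count $k$ without being pulled.*

*Proof.* (a) Start from any stopping time at which arm $a$ has count $k$. Consider the next round in which either $I_t=a$, or $I_t=a'$ and $Z_t\le y$. Summing (8) over rounds shows that the probability that this round exists and has the second type is at most $W/(1+W)$. So, given the past when count $k$ is reached, $B_{a'}(y\mid a,k)$ is dominated by a geometric variable with mean $W$. Apply this successively in $k$.

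(b) By (7), extra randomization enlarges $\{I_t=1,Z_t>y\}$ to an event of conditional probability exactly $1/(1+W_{1,k}(y))$. Call this event a success. Let $G_k(y)$ count the failures at count $k$ before the first success. If that count is left earlier or is never reached, complete the trials with independent coins. ∎

### D.2 Properties of the waiting odds

**Lemma 15.** *(a) For $x<y$ in $\mathcal M$, $k^{-1}\ln w_k(x;y)\to\mathrm{KL}(x,y)$. For $x>y$, $w_k(x;y)$ is exponentially small in $k$.*

*(b) If $y<\mu_a$, then $\sum_kW_{a,k}(y)<\infty$ almost surely. In particular, $\Psi_y(T)=o(T)$ for $y<\mu_1$.*

*(c) Let $y>\mu_a$ and $0<D<\mathrm{KL}(\mu_a,y)$. The expected number of rounds $t\le T$ with $I_t=a$, $Z_t>y$ and $N_{t-1,a}\ge\ln T/D$ is $O(1)$. The same bound holds conditionally on the rewards of the other arms.*

*Proof.* (a) This is immediate for MS. For TS, let $A\subseteq\Theta$ be an interval with nonempty interior. Convergence of $L^{k-1}$ norms under the finite measure $p_\theta(x)\pi(d\theta)$ gives
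$$\Big(\int_Ap_\theta(x)^k\,\pi(d\theta)\Big)^{1/k}\to\sup_{\theta\in A}p_\theta(x).$$
The claim follows because $\theta\mapsto p_\theta(x)$ is strictly unimodal with its peak at $\theta(x)$.

(b) The first claim follows from (a), monotonicity and the strong law. It implies $\sum_kG_k(y)<\infty$ almost surely, so $\Psi_y(T)/T\to0$ by bounded convergence.

(c) Choose $x\in(\mu_a,y)$ with $\mathrm{KL}(x,y)>D$. Arm $a$ is pulled at most once at each count $k$. For large $k$, (7) and part (a) bound the probability that this pull occurs by time $T$, at a level above $y$, by $e^{-k\mathrm{KL}(x,\mu_a)}+Te^{-kD}$. Sum over $k\ge\ln T/D$. ∎

**Lemma 16.** *For MS and $y<\mu_1$,*
$$\mathbb E[T\wedge W_{1,k}(y)]\le e^{-k\mathrm{KL}(y,\mu_1)}(1+\ln T).$$
*For fixed $k$, the left side is $o(\ln T)$ if $L(k)<k$, or $R_{\min}=-\infty$, or $R_{\min}$ is an atom. If $R_{\min}$ is finite and is not an atom, then $\mathrm{KL}(x,y)\to\infty$ as $x\downarrow R_{\min}$, for every $y\in\mathcal M$.*

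*Proof.* The ratio $\rho=p_{\theta_1}/p_{\theta(y)}$ is increasing, and $\rho(y)=e^{-\mathrm{KL}(y,\mu_1)}$. For $t\ge1$, let $x_t\le y$ solve $k\,\mathrm{KL}(x_t,y)=\ln t$. A change of measure and Chernoff's inequality give
$$\mathbb P\big(\bar X_{1,k}\le y,\ e^{k\mathrm{KL}(\bar X_{1,k},y)}\ge t\big)\le\rho(x_t)^k/t.$$
If there is no solution, the probability is zero. Integrating over $t$ proves the first claim.

If $0<L(k)<k$, the tail of $W_{1,k}(y)$ is at most $t^{-k/L(k)}$, which is integrable. If $L(k)=0$ or $R_{\min}$ is an atom, then $W_{1,k}(y)$ is bounded. If $R_{\min}=-\infty$, then $\rho(x_t)\to0$.

The last claim follows from the supremum defining $\mathrm{KL}$, because $1/p_\theta(R_{\min})\to m(\{R_{\min}\})=0$ as $\theta\to-\infty$. ∎

**Lemma 17.** *For TS, let $H_k(x;y)=\int_{\theta>\theta(y)}p_\theta(x)^k\,\pi(d\theta)$.*

*(a) If $R_{\min}$ is finite, then $H_k(\cdot\,;y)$ is finite, positive and continuous on $[R_{\min},y]$. For $y<y'$ and $x\in\mathcal X$,*
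$$\frac{1+w_k(x;y')}{1+w_k(x;y)}\le\frac{H_k(R_{\min};y)}{H_k(R_{\min};y')}.$$

*(b) If $w_1(\cdot\,;y)$ is unbounded for some $y$, then $1$ is a trapping index.*

*(c) For $y<y'<\mu_1$, there are $C\ge1$ and $r\in(0,1)$ such that, for all $k$, $x$ and $T$,*
$$\mathbb E[W_{1,k}(y)\mid X_{1,1}=x]\le Cr^k\big(1+w_1(x;y')\big),\qquad\mathbb E[T\wedge W_{1,k}(y)]\le Cr^k\big(1+\Phi_{y'}(T/r^k)\big).$$

*Proof.* (a) The ratio $H_k(x;y)/p_{\theta(y)}(x)^k$ has an integrand that is nondecreasing in $x$. This gives finiteness, and continuity by dominated convergence. The displayed quotient equals $H_k(x;y)/H_k(x;y')$, which is nonincreasing in $x$.

(b) Since $w_1$ is finite and monotone on $\mathcal X$, $R_{\min}$ is not an atom. If it is finite, part (a) shows that $\int p_\theta(x)\pi(d\theta)\to\infty$ as $x\downarrow R_{\min}$, while each $H_1(x;y_0)$ stays bounded. If it is infinite, divide the numerator and denominator of $w_1(x;y_0)$ by $p_{\theta(y_0)}(x)$. As $x\to-\infty$, the numerator diverges and the denominator stays bounded.

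(c) By monotonicity in $x$, it suffices to treat $x\le y$. Fix $\theta(y)<u<v=\theta(y')$, and let $\Lambda(\theta)=\prod_{i=2}^kp_\theta(X_{1,i})$. This function is log-concave, and $p_\theta(x)\ge p_v(x)$ on $[u,v]$. So the denominator of $W_{1,k}(y)$ is at least
$$\pi([u,v])\,p_v(x)\,\big(\Lambda(u)\wedge\Lambda(v)\big).$$

For $\xi\in\{u,v\}$, put $\delta=\theta_1-\xi>0$. The map $\theta\mapsto b(\theta+\delta)-b(\theta)$ is strictly increasing. Hence there is $r<1$ such that, for all $\theta\le\theta(y)$ and both values of $\xi$,
$$\mathbb E_{\theta_1}\frac{p_\theta(X)}{p_\xi(X)}=\exp\big(b(\theta+\delta)-b(\theta)-b(\xi+\delta)+b(\xi)\big)\le r.$$
By independence and Tonelli's theorem,
$$\mathbb E[W_{1,k}(y)\mid X_{1,1}=x]\le\frac{2r^{k-1}\int_{\theta\le\theta(y)}p_\theta(x)\,\pi(d\theta)}{\pi([u,v])\,p_v(x)}\le\frac{2r^{k-1}}{\pi([u,v])}\cdot\frac{H_1(x;y')}{p_v(x)}\,w_1(x;y').$$
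The ratio $H_1(x;y')/p_v(x)$ is at most its value at $x=y$. This proves the first inequality. The second follows by conditional Jensen's inequality. ∎

### D.3 Geometric variables

**Lemma 18.** *Let $G$ be geometric on $\{0,1,\ldots\}$ with mean $W$.*

*(a) For an integer $T\ge1$ and $\varepsilon\in(0,1]$,*
$$\frac{W\wedge\varepsilon T}{1+\varepsilon}\le\mathbb E[G\wedge T]\le W\wedge T.$$

*(b) One may take $G=\lfloor E/\ln(1+1/W)\rfloor$ with $E$ standard exponential. Then $G$ is nondecreasing in $W$, and $WE-1\le G\le(1+W)E$.*

*(c) If $\sigma$ is a finite sum of independent geometric variables, truncated at an integer, then $\mathbb E\sigma^2\le2(1+\mathbb E\sigma)^2$.*

*Proof.* For (a), $\mathbb E[G\wedge T]=W\big(1-(1+1/W)^{-T}\big)\ge WT/(W+T)$, and the upper bound is immediate. Part (b) follows from $1/(1+W)\le\ln(1+1/W)\le1/W$. For (c), memorylessness gives $\mathbb P(\sigma\ge s+t)\le\mathbb P(\sigma\ge s)\,\mathbb P(\sigma\ge t)$. Summing over $s\ge1$ and $t\ge0$ gives $\mathbb E[\sigma(\sigma+1)/2]\le\mathbb E\sigma\,(1+\mathbb E\sigma)$. ∎

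### D.4 Asymptotics at the lower edge

We use two theorems of Karamata (Bingham et al., 1987, Sections 1.5 and 1.7).

- If a measure $U$ on $[0,\infty)$ has $U([0,z])$ regularly varying with index $\kappa\ge0$, then its Laplace transform satisfies $\hat U(1/z)\sim\Gamma(\kappa+1)U([0,z])$. The same equivalence follows if instead $\hat U(1/z)$ is regularly varying with index $\kappa$. This holds both as $z\downarrow0$ and as $z\to\infty$, provided the transform is finite in the relevant range.
- If $f$ is regularly varying at infinity with index $\kappa-1>-1$, then $\int^sf\sim sf(s)/\kappa$.

Consider a family with edge exponent $\alpha$, and put $\mathcal L(s)=e^{b(-s)}$. Then $\mathcal L$ tends to zero and is regularly varying with index $-\alpha$. Under the parameter $-s$, the moment generating function of $sX$ is $\mathcal L(s(1-u))/\mathcal L(s)$, which tends to $(1-u)^{-\alpha}$ for $u<1$. Its first two moments therefore converge, and
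$$s\,b'(-s)\to\alpha,\qquad s^2\,b''(-s)\to\alpha.\tag{9}$$

**Lemma 19.** *For either algorithm in Corollary 2, and for $y<\mu_1$ and $k\ge1$, we have $t\,\mathbb P(W_{1,k}(y)\ge t)\to c_k(y)$ as $t\to\infty$. Here $c_k(y)$ is the constant $c_k$ with $\theta(y)$ in place of $\theta_2$.*

*Proof.* Let $z\downarrow0$. The convolution $m^{*k}$ has Laplace transform $\mathcal L^k$, so
$$\mathbb P(k\bar X_{1,k}\le z)\sim\frac{e^{-kb(\theta_1)}\,\mathcal L(1/z)^k}{\Gamma(k\alpha+1)}.\tag{10}$$

For MED,
$$w_k(z/k;y)\sim e^{kb(\theta(y))}\sup_se^{-sz}\mathcal L(s)^{-k}.$$
The maximizer solves $b'(-s)=z/k$, so $sz\to k\alpha$ by (9). If $\alpha>0$, the supremum is asymptotic to $(k\alpha/e)^{k\alpha}\mathcal L(1/z)^{-k}$. The same holds for $\alpha=0$: the maximizer is eventually below $1/z$, which gives the upper bound, and $s=\varepsilon/z$ gives the lower bound as $\varepsilon\downarrow0$.

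For TS, the denominator of $w_k(z/k;y)$ tends to $\int_{\theta>\theta(y)}e^{-kb(\theta)}\sqrt{b''(\theta)}\,d\theta$, by Lemma 17(a). By (9) and the two theorems above, the numerator satisfies
$$\int_{-\theta(y)}^\infty e^{-sz}\mathcal L(s)^{-k}\sqrt{b''(-s)}\,ds\sim\frac{\Gamma(k\alpha+1)}{k\sqrt\alpha}\,\mathcal L(1/z)^{-k}.$$

In both cases, multiplying by (10) gives
$$w_k(z/k;y)\,\mathbb P(k\bar X_{1,k}\le z)\to c_k(y).$$
Near zero, the function $z\mapsto w_k(z/k;y)$ is continuous, strictly decreasing and unbounded. Choosing $z$ so that it equals $t$ proves the claim. ∎
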